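# Any Landscape Is Possible: Universality and Low-Rankness in Tensor Network Structure Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor network structure search (TN-SS) minimizes the size of a network plus a multiple of its approximation error. The evaluation efficiency of TnALE (Li et al., 2023) was explained by a conjecture that the landscape of this objective is low-rank. We ask which landscapes can occur at all, and prove that *every* one can. For any finite set of structures of order at least three, any function on that set is, up to a positive affine map, exactly the objective of some tensor. On graphs of bounded degree and with bounded ranks, the mode size need not grow with the order. Hence landscapes can have full rank, and in the worst case no evaluation-based method improves on exhaustive search. At *fixed precision* the answer changes. For tensor trains with ranks at most $R$, every sequential unfolding of the error landscape has approximate rank bounded independently of the data, the mode size and the order. The bound is doubly exponential in $R^2$, and we prove that doubly exponential growth in $R$ is unavoidable.

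## 1. Introduction

A tensor network (TN) compresses a tensor well only when its ranks, topology and mode permutation suit the data. Choosing them is the problem of *TN structure search (TN-SS)*. A successful line of methods treats it as black-box optimization: propose a structure, fit the cores, and record the objective (Li & Sun, 2020; Li et al., 2022; 2023). Each evaluation is a full tensor decomposition, so these methods depend on the objective being regular enough to search with few evaluations.

Li et al. (2023) proposed a specific kind of regularity. They arranged the objective values in a neighborhood into a *landscape tensor* and showed that a few entries determine its optimum if it is low-rank. They observed low rank for tensor rings of order four, conjectured that it holds in practice, and left a proof open.

Behind this conjecture lies an inverse problem: *which functions on the search space are the objective of some tensor?* For matrices the objective is convex in the rank, by the Eckart–Young theorem. For networks one might expect further constraints, since the error is monotone in each rank and one topology can simulate another. We show that none of this restricts the shape of the objective. Restrictions appear only when the precision is fixed.

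Our contributions are as follows:

- We prove that every function is a TN-SS objective up to scale and shift, for rank, topology and permutation search alike (Theorems 4.1 and 4.2). This determines the worst-case number of evaluations on every finite search space (Corollary 4.5).
- We prove an order-independent form of low-rankness for all tensor-train landscapes (Theorem 4.6), and show that its doubly exponential nature is necessary (Theorem 4.7).

### 1.1. Related Works

**Complexity of TN-SS.** Ghadiri et al. (2023) replace the error by a sum of singular-value tails and reduce rank selection to knapsack problems. The lower bound closest to ours is due to Baba & Owhadi (2026): finding a near-optimal tree topology of order $N$ requires the spectra of $\Omega(2^N/\sqrt N)$ cuts. Their bound covers approximate solutions, whereas ours concerns exact minimizers. Ours counts evaluations of the true objective, holds even for a fixed topology, allows cycles, and matches exhaustive search. The landscapes studied by Zhang et al. (2026) are functions of the cores at a fixed structure. The no-free-lunch theorems of Wu et al. (2024) concern generalization error.

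**Prescribing approximation errors.** The question is in the tradition of Bernstein's lethargy theorem, and of the theorem that any nonincreasing GMRES convergence curve is possible (Greenbaum et al., 1996). For tensors, Hackbusch & Uschmajew (2017) and Krämer (2019) ask which singular values of unfoldings can be prescribed. Singular values bound the best approximation errors, while we prescribe the errors themselves. Our building blocks are the standard graph tensors (see Landsberg et al., 2012), which Baba & Owhadi also use.

## 2. Preliminaries

In this section, we fix the notation and the objective, and then recall the low-rank condition used for TnALE.

### 2.1. Notations

Sets are written in blackboard letters, tensors in calligraphic letters, and $[N]=\{1,\dots,N\}$. Data tensors are real, of order $N$, with all modes of size $n$. The Frobenius norm is $\|\cdot\|$, and all projectors are orthogonal. The *$A$-unfolding* of a tensor has its rows indexed by the modes in $A\subset[N]$, and its column space is the *$A$-support*. The *approximate rank* $\operatorname{rank}_\varepsilon\mathbf M$ is the least rank of a matrix within $\varepsilon$ of $\mathbf M$ in every entry.

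### 2.2. Tensor Network Structure Search (TN-SS)

A *structure* $\mathbf r=(r_e)$ assigns a positive integer to each edge of the complete graph on $[N]$. Rank one means that the edge is absent, so $\mathbf r$ records ranks, topology and permutation together. The set $TNS(\mathbf r)$ consists of the contractions of $N$ cores, where core $v$ carries mode $v$ and an index of size $r_e$ for each $e\ni v$. For a *tensor train* (TT), only the edges $\{k,k+1\}$ are present, and we write $\mathbf r=(r_1,\dots,r_{N-1})$.

Let $d_A(\mathbf r)$ be the product of the $r_e$ over the edges with exactly one end in $A$. It bounds the rank of the $A$-unfolding of every element of $TNS(\mathbf r)$. Put $d_v=d_{\{v\}}$ and $\psi=\sum_v d_v$, so that the network has $n\psi(\mathbf r)$ parameters. The objective used by Li et al. (2023) for a tensor $\mathcal X$ is

$$
f(\mathbf r)=\frac{n\psi(\mathbf r)}{n^N}+\lambda E(\mathbf r),\qquad
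E(\mathbf r)=\inf_{\mathcal Z\in TNS(\mathbf r)}\frac{\|\mathcal X-\mathcal Z\|^2}{\|\mathcal X\|^2}. \tag{1}
$$

Let $F(\mathbf r)$ be the supremum of $\langle\mathcal X,\mathcal Z\rangle^2$ over unit tensors $\mathcal Z\in TNS(\mathbf r)$. Then $E=1-F/\|\mathcal X\|^2$, and therefore

$$
f=n^{1-N}\big(\|\mathcal X\|^2+\psi-F\big)\qquad\text{when }\lambda=n^{1-N}\|\mathcal X\|^2. \tag{2}
$$

### 2.3. The Low-Rank Condition of TnALE

A *box* is a set of structures in which $K$ ranks vary independently over intervals and the others are fixed. On a box, $\mathcal B=1/f$ is a tensor of order $K$. Let $\beta$ be the gap between its two largest distinct values. Let $\xi_\rho$ be its entrywise distance from the tensors of TT-ranks at most $\rho$. For $K\ge2$, the hypothesis of the evaluation bound of Li et al. (2023, Prop. 4.10) requires

$$
\beta\ge 2(\rho+1)^2\xi_\rho. \tag{3}
$$

## 3. Building Landscapes from Graph Tensors

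We now describe the tensors used in our constructions. The *graph tensor* of a structure $\mathbf c$ is

$$
\mathcal T_{\mathbf c}=\bigotimes_e\omega_e,\qquad \omega_e=c_e^{-1/2}\sum_{i=1}^{c_e}\mathbf e_i\otimes\mathbf e_i,
$$

where each end of $e$ receives one factor of $\omega_e$. It is a unit tensor in $TNS(\mathbf c)$. Its $A$-unfolding has $d_A(\mathbf c)$ nonzero singular values, all equal.

For a finite set $\mathbb S$ of structures and positive weights $w_{\mathbf c}$, we form the *direct sum*

$$
\mathcal X=\bigoplus_{\mathbf c\in\mathbb S}\sqrt{w_{\mathbf c}}\;\mathcal T_{\mathbf c}. \tag{4}
$$

This means that in every mode the summands, called *blocks*, occupy disjoint sets of coordinates. Any remaining entries are zero.

A network of structure $\mathbf r\in\mathbb S$ can reproduce its own block, so $F(\mathbf r)\ge w_{\mathbf r}$. It could also capture parts of other blocks, possibly by rerouting bonds around cycles. The next lemma controls all such strategies.

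**Lemma 3.1 (packing on arbitrary graphs).** *Let $N\ge3$ and let $\mathcal X$ be as in (4). For every unit tensor $\mathcal Z\in TNS(\mathbf r)$ there are numbers $x_{\mathbf c}\in[0,1]$ such that:*

1. $\langle\mathcal X,\mathcal Z\rangle^2\le\sum_{\mathbf c}w_{\mathbf c}x_{\mathbf c}$;
2. $\Delta_v:=d_v(\mathbf r)-\sum_{\mathbf c}d_v(\mathbf c)x_{\mathbf c}\ge0$ *for every $v$;*
3. $x_{\mathbf c}\le d_A(\mathbf r)/d_A(\mathbf c)$ *for every nonempty $A\subsetneq[N]$;*
4. $\sum_{\mathbf c}x_{\mathbf c}(1-x_{\mathbf c})\le\Delta_1+\Delta_2+\Delta_3$.

**Remark 3.2 (a flat landscape).** Take $w=\psi$. Summing Item 2 over $v$ gives $F=\psi$, so the objective (2) is constant on $\mathbb S$. Item 4 says that capturing a fraction of a block always wastes capacity. This lets us deform the constant landscape in any direction, and it is the property that fails for matrices.

For trains there is a more explicit bound.

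**Lemma 3.3 (packing on trains).** *Let $\mathcal X=\bigoplus_i\sqrt{w_i}\,\mathcal T_{\mathbf c^i}$, where the $\mathbf c^i$ are TT structures, not necessarily distinct. For every TT structure $\mathbf r$,*

$$
F(\mathbf r)\le\max\Big\{\sum_iw_i\prod_kx_{i,k}\;:\;x_{i,k}\in[0,1],\ \ \sum_ic^i_kx_{i,k}\le r_k\text{ for all }k\Big\}.
$$

*Moreover, $F(\mathbf r)\ge\sum_{i\in\mathbb U}w_i$ whenever $\sum_{i\in\mathbb U}c^i_k\le r_k$ for all $k$.*

## 4. Theoretical Results

In this section, we first solve the inverse problem and draw its consequences for evaluation efficiency. We then turn to low-rankness at fixed precision. All proofs are given in Appendix A.

### 4.1. Universality of the Landscape

**Theorem 4.1 (any landscape is possible).** *Let $\mathbb S$ be a finite set of structures of order $N\ge3$, and let $h:\mathbb S\to[0,1]$ be arbitrary. There are a mode size $n$, a tensor $\mathcal X$ and constants $\lambda,a,b>0$ such that*

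$$
f(\mathbf r)=a+b\,h(\mathbf r)\qquad\text{for all }\mathbf r\in\mathbb S. \tag{5}
$$

*The numbers $n,\lambda,a,b$ depend only on $\mathbb S$ and $\sum_{\mathbf r}h(\mathbf r)$.*

In particular, every ranking of the candidates occurs, and with it every pattern of local minima that a function on $\mathbb S$ can have. The condition $N\ge3$ is necessary, because the objective is convex for matrices.

The direct sum (4) has mode size at least $|\mathbb S|$. For sparse networks, this can be avoided by letting the blocks overlap according to an error-correcting code.

**Theorem 4.2 (mode size independent of the order).** *In Theorem 4.1, suppose that for some integer $d\ge2$ we have $|\mathbb S|\le d^N$ and $d_v(\mathbf c)\le d$ for all $v$ and all $\mathbf c\in\mathbb S$. Then (5) can be achieved with $n$ bounded by a function of $d$ alone.*

For rank selection over $[R]$, the theorem applies with $d=R^2$ for trains and rings, and with $d=R^4$ for square grids.

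In these two theorems, $\lambda$ is part of the construction and the relative errors may be close to one. For trains, neither feature is essential.

**Proposition 4.3 (prescribed $\lambda$ and small error).** *Let $N\ge3$ and let $\mathbb S=\{2,\dots,R\}^{N-1}$ be a box of TT structures. For all $h:\mathbb S\to[0,1]$ and all $\lambda,\varepsilon>0$, some tensor satisfies (5), for suitable $a,b>0$, together with $E\le\varepsilon$ on $\mathbb S$.*

We now return to the low-rank conjecture.

**Corollary 4.4 (full-rank neighborhoods).** *Let $N\ge3$. Take any box with $K\ge2$ free ranks and $I\ge2$ values for each, and put $M=I^{\lfloor K/2\rfloor}$. For some instance, the middle unfolding of $\mathcal B$ has full rank $M$, and (3) fails for every $1\le\rho\le M-2$.*

**Corollary 4.5 (exhaustive search is optimal).** *Let $N\ge3$. Suppose a randomized algorithm accesses the data only through at most $Q$ exact evaluations of $f$ on $\mathbb S$. On some instance, it returns a minimizer over $\mathbb S$ with probability at most $(Q+1)/|\mathbb S|$. If $\mathbb S$ is a box, this holds even under the promise that $\mathcal B$ has TT-ranks at most two.*

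This is a no-free-lunch statement in the spirit of Wolpert & Macready (1997), for objectives that come from actual tensors. A constant success probability needs:

- $\Omega(R^N)$ evaluations for the ranks of a ring;
- $\Omega((N-1)!)$ evaluations for the permutation of a ring;
- $\Omega(R^{N(N-1)/2})$ evaluations for topology search.

The last sentence of the corollary shows that low rank alone does not give an efficient search. A small set of entries determining $\mathcal B$ exists, but it can be hard to locate.

### 4.2. Low-Rankness at Fixed Precision

The amplitude $b$ in (5) is small, so we next ask what can happen at a fixed precision. A *bridge* is an edge whose removal disconnects a connected graph, and every edge of a train is one. Given a box of structures on a graph with a bridge $e$, let $\mathbf E_e$ be the matrix of the values of $E$. Its rows are indexed by $r_e$ and the ranks on one side of $e$, and its columns by the ranks on the other side.

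**Theorem 4.6 (order-independent low-rankness).** *Let $\mathcal X\neq0$ be arbitrary, let $0<\varepsilon<1$, and suppose $r_e\le R$ throughout the box. Then*

$$
\operatorname{rank}_\varepsilon\mathbf E_e\le 2^{M},\qquad M=(24/\varepsilon)^{65R^2/\varepsilon^2}.
$$

The same unfolding of $\psi$ has rank at most three. Hence the objective has rank at most $2^M+3$ at precision $\lambda\varepsilon$.

The bound involves neither $N$ nor $n$, although $\mathbf E_e$ can have exponentially many rows and columns. Its doubly exponential form cannot be improved to a single exponential.

**Theorem 4.7 (two exponentials are necessary).** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $R$, there is a tensor of order $N=2^{O(R)}$ whose TT landscape on $[R]^{N-1}$ satisfies, at some edge $e$,*

$$
\operatorname{rank}_{1/100}\mathbf E_e\ge2^{2^{cR}}.
$$

**Remark 4.8.** The two theorems have the same explanation. Up to precision $\varepsilon$, one side of the network can pass only exponentially many different matrices through the bridge. The ranks on that side determine which *subset* of these matrices is available, and counting subsets gives the second exponential. In the lower bound, each side selects an arbitrary subset of a large code, and the error reveals whether the two subsets intersect.

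## 5. Concluding Remarks

Up to scale and shift, the TN-SS objective is an arbitrary function of the structure. Any guarantee of finding the optimum in fewer evaluations than exhaustive search must therefore use assumptions on the instance. At fixed precision, train landscapes are low-rank uniformly in the order, but the worst-case rank is far too large to explain the practical success of local search.

**Limitation.** Our negative results are worst-case statements and do not contradict the low ranks observed in experiments. Corollary 4.5 concerns exact minimizers. Theorem 4.6 approximates each unfolding separately and does not produce a single TT approximation of the landscape. We do not know whether it extends to rings, or whether the inner exponent should be $R$ or $R^2$. The universality results do not cover networks with internal cores that carry no mode.

## References

- Baba, Z. and Owhadi, H. TenParse: Learning-guided structure search for tree tensor networks. arXiv:2612.31788, 2026.
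- Finner, H. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 1992.
- Ghadiri, M., Fahrbach, M., Fu, G., and Mirrokni, V. Approximately optimal core shapes for tensor decompositions. *ICML*, 2023.
- Greenbaum, A., Pták, V., and Strakoš, Z. Any nonincreasing convergence curve is possible for GMRES. *SIAM J. Matrix Anal. Appl.*, 1996.
- Hackbusch, W. and Uschmajew, A. On the interconnection between the higher-order singular values of real tensors. *Numer. Math.*, 2017.
- Krämer, S. A geometric description of feasible singular values in the tensor train format. *SIAM J. Matrix Anal. Appl.*, 2019.
- Landsberg, J. M., Qi, Y., and Ye, K. On the geometry of tensor network states. *Quantum Inf. Comput.*, 2012.
- Li, C. and Sun, Z. Evolutionary topology search for tensor network decomposition. *ICML*, 2020.
- Li, C., Zeng, J., Tao, Z., and Zhao, Q. Permutation search of tensor network structures via local sampling. *ICML*, 2022.
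- Li, C., Zeng, J., Li, C., Caiafa, C., and Zhao, Q. Alternating local enumeration (TnALE): Solving tensor network structure search with fewer evaluations. *ICML*, 2023. arXiv:2304.12875.
- Nisan, N. and Szegedy, M. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.
- Razborov, A. A. Quantum communication complexity of symmetric predicates. *Izv. Math.*, 2003.
- Sherstov, A. A. The pattern matrix method. *SIAM J. Comput.*, 2011. arXiv:0906.4291.
- Wolpert, D. H. and Macready, W. G. No free lunch theorems for optimization. *IEEE Trans. Evol. Comput.*, 1997.
- Wu, J.-C., Ye, Q., Deng, D.-L., and Yu, L.-W. No-free-lunch theories for tensor-network machine learning models. arXiv:2412.05674, 2024.
- Zhang, H.-K., Zhu, C., Liu, S., Zhang, S.-X., and Xiang, T. Absence of poor local minima in matrix product states. arXiv:2606.09988, 2026.

## Appendix A. Proofs

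### A.1. Supports and projectors

A matrix acting on the modes in $A$ is extended by the identity to the other modes. Traces are taken before this extension.

Call a unit tensor $\mathcal Y$ *$(A,d)$-flat* if its $A$-unfolding has exactly $d$ nonzero singular values, all equal. If $W$ projects onto its $A$-support, then every matrix $H$ acting on $A$ satisfies

$$
\langle\mathcal Y,H\mathcal Y\rangle=\operatorname{tr}(HW)/d. \tag{6}
$$

Given a unit tensor $\mathcal Z\in TNS(\mathbf r)$, let $P_A$ project onto its $A$-support, and write $P_v=P_{\{v\}}$. Then $P_A\mathcal Z=\mathcal Z$ and $\operatorname{tr}P_A\le d_A(\mathbf r)$. Also, $P_AP_B=P_BP_A=P_A$ for $B\subset A$. By (6), if the tensors $\mathcal Y_i$ are $(A,d_i)$-flat with mutually orthogonal $A$-supports, then

$$
\sum_id_i\|P_A\mathcal Y_i\|^2\le d_A(\mathbf r). \tag{7}
$$

Finally, suppose that $N\ge3$, $\mathbf c\ne\mathbf r$, and $d_v(\mathbf c)=d_v(\mathbf r)$ for all $v$. Then some edge $e=\{u,v\}$ has $c_e<r_e$. The set $A=\{u,v\}$ is a proper subset of $[N]$, and $d_A(\mathbf r)=d_u(\mathbf r)d_v(\mathbf r)/r_e^2$. Hence

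$$
d_A(\mathbf r)/d_A(\mathbf c)=c_e^2/r_e^2\le1-1/r_e. \tag{8}
$$

### A.2. The packing lemmas

**Proof of Lemma 3.1.** Put $P=P_{\{2,\dots,N\}}$, $\mathcal Y_{\mathbf c}=P\mathcal T_{\mathbf c}$, and

$$
x_{\mathbf c}=\|\mathcal Y_{\mathbf c}\|^2=\langle\mathcal Y_{\mathbf c},\mathcal T_{\mathbf c}\rangle.
$$

Since $P$ does not act on mode 1, the tensor $\mathcal Y_{\mathbf c}$ is orthogonal to $\mathcal Y_{\mathbf c'}$ and to $\mathcal T_{\mathbf c'}$ for $\mathbf c'\ne\mathbf c$. Item 1 follows from $\langle\mathcal X,\mathcal Z\rangle^2\le\|P\mathcal X\|^2$.

For Item 3, we may replace $A$ by its complement and assume $1\notin A$. Then $x_{\mathbf c}\le\|P_A\mathcal T_{\mathbf c}\|^2$, and (7) applies.

Let $W_{v,\mathbf c}$ project onto the $([N]\setminus\{v\})$-support of $\mathcal T_{\mathbf c}$. For fixed $v$ these supports are orthogonal, so $W_v=\sum_{\mathbf c}W_{v,\mathbf c}$ is a projector. We claim that

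$$
\sum_{\mathbf c}\|(\mathrm{Id}-W_v)\mathcal Y_{\mathbf c}\|^2\le\Delta_v\qquad\text{for every }v, \tag{9}
$$

which gives Item 2.

For $v=1$, equation (6) gives $d_1(\mathbf c)x_{\mathbf c}=\operatorname{tr}(PW_{1,\mathbf c})$. The positive semidefinite matrix $H=P(\mathrm{Id}-W_1)P$ therefore has trace at most $\Delta_1$. By (6) again, the left side of (9) equals $\sum_{\mathbf c}\operatorname{tr}(HW_{1,\mathbf c})/d_1(\mathbf c)$, which is at most $\operatorname{tr}H$.

For $v\ne1$, the projector $W_v$ fixes $P_v\mathcal T_{\mathbf c}$, because $W_v$ and $P_v$ act on different modes. Thus

$$
\|(\mathrm{Id}-W_v)\mathcal Y_{\mathbf c}\|^2\le\|\mathcal Y_{\mathbf c}-P_v\mathcal T_{\mathbf c}\|^2=\|P_v\mathcal T_{\mathbf c}\|^2-x_{\mathbf c}.
$$

Multiply the right side by $d_v(\mathbf c)\ge1$, sum over $\mathbf c$, and use (7). This proves (9).

For Item 4, label the coordinates of each mode by their block, with one extra label for unused coordinates. The tensor space splits into orthogonal *sectors*, indexed by $N$-tuples of labels. Each $W_v$ preserves every sector, and vanishes on it unless all labels outside $v$ are equal to a single $\mathbf c\in\mathbb S$.

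Since $N\ge3$, two of the $W_v$ can both be nonzero on a sector only if all $N$ labels equal some $\mathbf c$. That sector is $\bigotimes_e\mathbb R^{c_e\times c_e}$. On it, $W_v$ is the product over $e\not\ni v$ of the rank-one projectors onto $\omega_e$. So the $W_v$ commute.

Every edge misses one of the vertices $1,2,3$, so $W_1W_2W_3$ is the projector onto the span of the $\mathcal T_{\mathbf c}$. Commuting projectors satisfy $\mathrm{Id}-W_1W_2W_3\preceq\sum_{v\le3}(\mathrm{Id}-W_v)$. Therefore

$$
x_{\mathbf c}-x_{\mathbf c}^2=\|(\mathrm{Id}-W_1W_2W_3)\mathcal Y_{\mathbf c}\|^2\le\sum_{v\le3}\|(\mathrm{Id}-W_v)\mathcal Y_{\mathbf c}\|^2.
$$

Summing over $\mathbf c$ and applying (9) completes the proof. ∎

**Proof of Lemma 3.3.** Fix a unit tensor $\mathcal Z\in TNS(\mathbf r)$. Write $\mathcal T_i$ for the $i$-th graph tensor and put $P_{[0]}=\mathrm{Id}$.

The projector $P_{[k-1]}$ affects only the factors $\omega_1,\dots,\omega_{k-1}$ of $\mathcal T_i$. Hence $P_{[k-1]}\mathcal T_i$ is a multiple of a $([k],c^i_k)$-flat tensor. For different $i$ these tensors have orthogonal $[k]$-supports, since mode $k$ still lies in block $i$. Define

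$$
x_{i,k}=\|P_{[k]}\mathcal T_i\|^2/\|P_{[k-1]}\mathcal T_i\|^2\in[0,1],
$$

with $0/0=0$. By (7), $\sum_ic^i_kx_{i,k}\le r_k$.

The tensors $P_{[N-1]}\mathcal T_i$ are orthogonal because of mode $N$, and their squared norms are $\prod_kx_{i,k}$. The upper bound now follows from $\langle\mathcal X,\mathcal Z\rangle^2\le\|P_{[N-1]}\mathcal X\|^2$. For the lower bound, the sum of the blocks in $\mathbb U$ lies in $TNS(\mathbf r)$. ∎

### A.3. Universality

**Proof of Theorem 4.1.** Let $D=\max_{\mathbb S}\psi$ and $\kappa=1/(8D)$. Take the direct sum (4) with $n=D|\mathbb S|$ and

$$
w_{\mathbf c}=\psi(\mathbf c)-\kappa\big(1+h(\mathbf c)/2\big).
$$

It suffices to show that $F(\mathbf r)=w_{\mathbf r}$ on $\mathbb S$. Indeed, (2) then gives (5) with $a=n^{1-N}(\|\mathcal X\|^2+\kappa)$ and $b=n^{1-N}\kappa/2$. Moreover, $\|\mathcal X\|^2=\sum_{\mathbf c} w_{\mathbf c}$ depends on $h$ only through its sum.

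We already know that $F(\mathbf r)\ge w_{\mathbf r}$. For the converse, fix a unit tensor $\mathcal Z\in TNS(\mathbf r)$ and take the $x_{\mathbf c}$ from Lemma 3.1. Put $\Delta=\sum_v\Delta_v=\psi(\mathbf r)-\sum_{\mathbf c}\psi(\mathbf c)x_{\mathbf c}$. Then

$$
w_{\mathbf r}-\sum_{\mathbf c}w_{\mathbf c}x_{\mathbf c}\;\ge\;\Delta-\tfrac32\kappa(1-x_{\mathbf r})+\kappa\sum_{\mathbf c\ne\mathbf r}x_{\mathbf c}. \tag{10}
$$

We show that the right side is nonnegative. This is clear if $\Delta\ge2\kappa$. If $x_{\mathbf r}>1/2$, Item 4 gives $1-x_{\mathbf r}\le2\Delta$, so the right side is at least $(1-3\kappa)\Delta\ge0$.

In the remaining case, $\Delta<2\kappa$ and the set $\mathbb U=\{\mathbf c:x_{\mathbf c}>1/2\}$ does not contain $\mathbf r$. By Item 4,

$$
\sum_{\mathbf c\in\mathbb U}(1-x_{\mathbf c})+\sum_{\mathbf c\notin\mathbb U}x_{\mathbf c}\le2\Delta<4\kappa.
$$

For each $v$, the integer $d_v(\mathbf r)-\sum_{\mathbf c\in\mathbb U}d_v(\mathbf c)$ thus has absolute value less than $2\kappa+4\kappa D<1$, so it is zero. In particular, $\mathbb U$ is nonempty.

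If $\mathbb U=\{\mathbf c\}$, then Item 3 and (8) give $x_{\mathbf c}\le1-1/D$, which contradicts $x_{\mathbf c}>1-4\kappa$. Hence $|\mathbb U|\ge2$. It follows that $\sum_{\mathbf c\ne\mathbf r}x_{\mathbf c}\ge2-4\kappa\ge3/2$, and (10) is nonnegative. Item 1 now gives $F(\mathbf r)\le w_{\mathbf r}$. ∎

**Proof of Theorem 4.2.** If $N$ is bounded in terms of $d$, the previous proof suffices, since there $n\le Nd^{N+1}$. So we assume that $N$ is large in terms of $d$.

*Step 1: placing the blocks.* Put $L=(2d)^5$, $\gamma=1/(8dL^3)$ and $q=(2d)^{1/\gamma}$. At most $2^Nq^{(1-\gamma)N}=q^N/d^N$ words of $[q]^N$ agree with a given word in more than $\gamma N$ positions. The greedy Gilbert–Varshamov argument therefore gives words $\ell(\mathbf c)\in[q]^N$, for $\mathbf c\in\mathbb S$, any two of which agree in at most $\gamma N$ positions.

Let $n=qd$, and split each mode into $q$ slots of $d$ coordinates. Place mode $v$ of $\mathcal T_{\mathbf c}$ in slot $\ell_v(\mathbf c)$. The tensors $\mathcal T_{\mathbf c}$ are then orthonormal. For $\mathbf t\in[0,1]^{\mathbb S}$, put

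$$
\mathcal X=\sum_{\mathbf c}\sqrt{w_{\mathbf c}}\,\mathcal T_{\mathbf c},\qquad w_{\mathbf c}=\psi(\mathbf c)-N/2-t_{\mathbf c}\in[N/2-1,\;dN].
$$

*Step 2: two inequalities.* Fix $\mathbf r\in\mathbb S$ and a unit tensor $\mathcal Z\in TNS(\mathbf r)$. Let $\alpha_{\mathbf c}=|\langle\mathcal T_{\mathbf c},\mathcal Z\rangle|$ and $y_{v,\mathbf c}=\|P_v\mathcal T_{\mathbf c}\|^2$. By (7), $y_{v,\mathbf c}\le\min\{1,d_v(\mathbf r)/d_v(\mathbf c)\}$. We first claim that

$$
\alpha_{\mathbf c}^4\le\prod_vy_{v,\mathbf c}. \tag{11}
$$

Let $Q_v$ be the compression of $P_v$ to the $\{v\}$-support of $\mathcal T_{\mathbf c}$. Then $\alpha_{\mathbf c}^2\le\langle\mathcal T_{\mathbf c},(\bigotimes_vQ_v)\mathcal T_{\mathbf c}\rangle$. This inner product is $\prod_vd_v(\mathbf c)^{-1/2}$ times a contraction of the $Q_v$ in which every index occurs in exactly two factors. By repeated Cauchy–Schwarz (a case of Finner, 1992), that contraction is at most $\prod_v\|Q_v\|$. Since $\|Q_v\|^2\le\operatorname{tr}Q_v=d_v(\mathbf c)y_{v,\mathbf c}$, we obtain (11).

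Second, every $\mathbb U\subset\mathbb S$ with $|\mathbb U|\le L$ satisfies

$$
\sum_v\sum_{\mathbf c\in\mathbb U}d_v(\mathbf c)y_{v,\mathbf c}\le\psi(\mathbf r)+N/8. \tag{12}
$$

Indeed, (7) applies at each mode where the members of $\mathbb U$ have distinct slots. There are at most $L^2\gamma N$ other modes, and each contributes at most $Ld$.

*Step 3: few blocks matter.* If $\alpha_{\mathbf c}\ge(2d)^{-N}$, then (11) and the AM–GM inequality give $\sum_vy_{v,\mathbf c}\ge N(2d)^{-4}$. A set of $L$ such blocks would make the left side of (12) at least $2dN$, which is impossible. So fewer than $L$ blocks have this property. The set $\mathbb U=\{\mathbf c:\alpha_{\mathbf c}\ge N^{-2}\}$ therefore satisfies

$$
|\mathbb U|<L,\qquad\sum_{\mathbf c\notin\mathbb U}\alpha_{\mathbf c}\le LN^{-2}+2^{-N}.
$$

*Step 4: the bound $\sum_{\mathbf c\in\mathbb U}\sqrt{w_{\mathbf c}}\,\alpha_{\mathbf c}\le\sqrt{w_{\mathbf r}}$.* This is trivial if $\mathbb U$ is empty.

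Suppose $|\mathbb U|\ge2$. For $\mathbf c\in\mathbb U$, (11) gives $\sum_v(1-y_{v,\mathbf c})\le-4\ln\alpha_{\mathbf c}\le8\ln N$. By (12), for large $N$,

$$
\sum_{\mathbf c\in\mathbb U}w_{\mathbf c}\le\psi(\mathbf r)+N/8+8Ld\ln N-N\le w_{\mathbf r}.
$$

The bound follows from Cauchy–Schwarz and $\sum_{\mathbf c}\alpha_{\mathbf c}^2\le1$.

Suppose $\mathbb U=\{\mathbf c\}$. If $\mathbf c=\mathbf r$ or $\psi(\mathbf c)<\psi(\mathbf r)$, then $w_{\mathbf c}\le w_{\mathbf r}$ and we are done. Otherwise, let $j$ count the modes with $d_v(\mathbf c)>d_v(\mathbf r)$, and put $j'=\max\{j,1\}$.

- If $j\ge1$, then (11) gives $\alpha_{\mathbf c}^2\le(1-1/d)^{j/2}$.
- If $j=0$, then $d_v(\mathbf c)=d_v(\mathbf r)$ for all $v$. For the set $A$ in (8), inequality (7) gives $\alpha_{\mathbf c}^2\le\|P_A\mathcal T_{\mathbf c}\|^2\le1-1/d$.

In both cases $\alpha_{\mathbf c}^2\le e^{-j'/(2d)}$. On the other hand, $w_{\mathbf c}\le w_{\mathbf r}+dj'\le w_{\mathbf r}e^{j'/(2d)}$ once $N/2-1\ge2d^2$. The bound follows.

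*Step 5: removing the remaining error.* Put $g_{\mathbf r}(\mathbf t)=F(\mathbf r)-w_{\mathbf r}$. Taking $\mathcal Z=\mathcal T_{\mathbf r}$ shows that $g_{\mathbf r}\ge0$. By Steps 3 and 4,

$$
\sqrt{F(\mathbf r)}\le\sqrt{w_{\mathbf r}}+\sqrt{dN}\,(LN^{-2}+2^{-N}),
$$

so $g_{\mathbf r}\le1/2$ for large $N$. Each $g_{\mathbf r}$ is continuous, because $\sqrt{F(\mathbf r)}$ is 1-Lipschitz in $\mathcal X$.

By Brouwer's theorem, the self-map $\mathbf t\mapsto h/2+g(\mathbf t)$ of $[0,1]^{\mathbb S}$ has a fixed point. At that point, $F=\psi-N/2-h/2$ exactly, and (2) gives (5). ∎

**Proof of Proposition 4.3.** For $\mathbf s\in[R-1]^{N-1}$, let

$$
p(\mathbf s)=\psi(\mathbf s+\mathbf 1)-N=2\sum_ks_k+\sum_{k<N-1}s_ks_{k+1}.
$$

This function is positive and strictly increasing in each coordinate. The ratio $p(\mathbf s)/s_k$ is strictly decreasing in $s_k$, and $p(\mathbf s+\mathbf s')>p(\mathbf s)+p(\mathbf s')$. Within the box these are finitely many strict inequalities. They therefore also hold for $w(\mathbf s)=p(\mathbf s)-\delta h(\mathbf s+\mathbf 1)$ when $\delta>0$ is small.

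Let $\mathcal X$ be the direct sum of all the blocks $\sqrt{w(\mathbf s)}\,\mathcal T_{\mathbf s}$ and one extra rank-one block of weight $w_0\ge\Sigma:=\sum_{\mathbf s}w(\mathbf s)$. Lemma 3.3 gives $F(\mathbf r)\ge w_0+w(\mathbf r-\mathbf 1)$.

For the converse, substitute $y_{i,k}=c^i_kx_{i,k}$ in Lemma 3.3. For each $k$, the expression being maximized is affine in $(y_{i,k})_i$, and this vector ranges over a polytope with integer vertices. So we may take all $y_{i,k}$ to be integers.

If the extra block contributes zero, the value is at most $\Sigma\le w_0$. Otherwise it uses one unit of every rank, and the vectors $\mathbf y_i$ of the other blocks sum to at most $\mathbf r-\mathbf 1$. A block $\mathbf s$ with a nonzero contribution gives $w(\mathbf s)\prod_k(y_{i,k}/s_k)\le w(\mathbf y_i)$. By superadditivity and monotonicity, these contributions total at most $w(\mathbf r-\mathbf 1)$.

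Thus $F=w_0-N+\psi-\delta h$. Take $n$ large and $w_0=\lambda n^{N-1}-\Sigma$. Then (2) holds with the prescribed $\lambda$ and gives (5). Also, $E\le\Sigma/(\lambda n^{N-1})\le\varepsilon$. ∎

### A.4. Evaluation efficiency

**Proof of Corollary 4.4.** Index the box by $[I]^K$. Let $h=0$ where the first $\lfloor K/2\rfloor$ indices coincide, in order, with the next $\lfloor K/2\rfloor$, and let $h=1$ elsewhere. Apply Theorem 4.1.

The middle unfolding of $\mathcal B$ contains the $M\times M$ matrix $(a+b)^{-1}\mathbf J+\beta\,\mathrm{Id}$, where $\mathbf J$ is the all-ones matrix. This matrix is positive definite, so the unfolding has rank $M$.

Now take an approximation of TT-ranks at most $\rho\le M-2$, with entrywise error $\xi$. Subtract $(a+b)^{-1}\mathbf J$ from the corresponding submatrix and keep the first $\rho+2$ rows and columns. The result is singular, and it is within $(\rho+2)\xi$ of $\beta\,\mathrm{Id}$ in operator norm. Hence $\xi\ge\beta/(\rho+2)$, and (3) fails. ∎

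**Proof of Corollary 4.5.** For $\mathbf r^*\in\mathbb S$, let $h$ equal zero at $\mathbf r^*$ and one elsewhere. By Theorem 4.1, the resulting instances share the same $n,\lambda,a,b$.

Fix the random seed of the algorithm and answer $a+b$ to every query. At most $Q+1$ structures are queried or returned in this run, and the algorithm fails whenever $\mathbf r^*$ is not among them. Averaging over the seed and a uniformly random $\mathbf r^*$ gives the bound.

On a box, $\mathcal B$ is a constant tensor plus a tensor with one nonzero entry, so its TT-ranks are at most two. ∎

### A.5. Approximate rank

**Proof of Theorem 4.6.** Normalize $\|\mathcal X\|=1$, and let $\mathbf X$ be the unfolding of $\mathcal X$ along the bridge.

For a row index $i$, consider the matrices obtained by contracting cores on the first side, with the bridge index left open and padded by zeros to size $R$. Let $\mathbb U_i$ be the set of those with operator norm at most one. For a column index $j$, let $\mathbb V_j$ be the set of contractions on the second side, with an open index of size $R$ and Frobenius norm at most one.

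The products $\mathbf U\mathbf V^\top$ with $\mathbf U\in\mathbb U_i$ and $\mathbf V\in\mathbb V_j$ are exactly the networks of structure $(i,j)$ with norm at most one. This is because making the nonzero columns of $\mathbf U$ orthonormal changes only the two cores at the bridge. Hence

$$
\sqrt{F(i,j)}=\sup_{\mathbf U\in\mathbb U_i,\ \mathbf V\in\mathbb V_j}\langle\mathbf X^\top\mathbf U,\mathbf V\rangle. \tag{13}
$$

Put $\eta=\varepsilon/8$ and $\chi=\lceil R/\eta^2\rceil$. Let $\mathbf X_0$ be the SVD of $\mathbf X$ truncated to rank at most $\chi$. The operator norm of $\mathbf X-\mathbf X_0$ is at most $\chi^{-1/2}$, so

$$
\|(\mathbf X-\mathbf X_0)^\top\mathbf U\|\le\sqrt{R/\chi}\le\eta.
$$

All the matrices $\mathbf X_0^\top\mathbf U$ lie in the unit ball of one fixed space of dimension at most $\chi R$. This ball has an $\eta$-net of size at most $(3/\eta)^{\chi R}\le M$.

Assign to each $\mathbf U$ a net point within $2\eta$ of $\mathbf X^\top\mathbf U$. The *type* of row $i$ is the set of net points assigned to members of $\mathbb U_i$, so there are at most $2^M$ types. By (13), two rows of the same type have values of $\sqrt F$ within $4\eta$ of each other in every column. Their values of $E=1-F$ are then within $8\eta=\varepsilon$. Replacing each row by a fixed representative of its type proves the theorem. ∎

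The lower bound uses the following known result.

**Fact (Razborov, 2003; Sherstov, 2011).** *Let $\mathbf D$ be the matrix indexed by pairs of subsets of an $L$-element set, with entry $1$ for disjoint pairs and $-1$ otherwise. Then $\operatorname{rank}_{1/6}\mathbf D\ge2^{\Omega(\sqrt L)}$.*

It follows from Theorem 1.4 of Sherstov (2011) applied to the OR function on $\lfloor L/4\rfloor$ bits, whose approximate degree is $\Omega(\sqrt L)$ (Nisan & Szegedy, 1994).

**Proof of Theorem 4.7.** Let $m$ be the largest multiple of 5 with $21m\le R$. We apply Lemma 3.3 to $2m$ blocks $(j,\sigma)\in[m]\times\{0,1\}$, each of weight $1/(2m)$, so that $\|\mathcal X\|=1$. The train has $2^{m+1}+2m+1$ edges, in the following order.

| Edges | Rank of block $(j,\sigma)$ | Rank of the network |
|---|---|---|
| one left filter for each $\mathbf z\in\{0,1\}^m$ | $2$ if $\sigma=z_j$, otherwise $1$ | $2m$ (open) or $9m/5$ (closed) |
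| one counting edge $e$ | $1$ | $m$ |
| two choice edges for each $i\in[m]$ | $20m$ if $j=i$, otherwise $1$ | $21m$ |
| one right filter for each $\mathbf z\in\{0,1\}^m$ | as on the left | as on the left |

By Hoeffding's inequality, a Hamming ball of radius $2m/5$ contains at most a fraction $e^{-m/50}$ of the cube. A greedy choice thus gives a code $\mathbb D\subset\{0,1\}^m$ with pairwise distances at least $2m/5$ and $|\mathbb D|\ge e^{m/50}$.

Given $\mathbb A,\mathbb A'\subset\mathbb D$, close the left filter $\mathbf z$ exactly when every word of $\mathbb A$ is at distance at least $m/5$ from $\mathbf z$. Set the right filters in the same way using $\mathbb A'$. Then $\mathbb A$ determines a row of $\mathbf E_e$, and $\mathbb A'$ determines a column.

*Intersecting sets.* Let $\mathbf u\in\mathbb A\cap\mathbb A'$. The blocks $(j,u_j)$, $j\in[m]$, have total rank $m$ on the counting edge and $21m-1$ on each choice edge. On filter $\mathbf z$ their total rank is $2m-\operatorname{dist}(\mathbf u,\mathbf z)$, which is at most $9m/5$ if the filter is closed. So they all fit, and $F\ge1/2$.

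*Disjoint sets.* Every $\mathbf z$ is closed on at least one side, since otherwise two distinct codewords would be at distance less than $2m/5$. Take any feasible point in Lemma 3.3. For each $j$, let $p_j\ge q_j$ be the two products $\prod_kx_{(j,\sigma),k}$, and let $z_j$ be a value of $\sigma$ attaining $p_j$. A closed filter for this $\mathbf z$ gives

$$
\sum_j(2p_j+q_j)\le9m/5.
$$

On each of the two choice edges for $j$, the variables of the blocks $(j,0)$ and $(j,1)$ sum to at most $21/20$. By Cauchy–Schwarz, $\sqrt{p_j}+\sqrt{q_j}\le21/20$. Squaring and using $\sqrt{p_jq_j}\ge q_j$ gives $p_j+3q_j\le441/400$. Since $5(p_j+q_j)=2(2p_j+q_j)+(p_j+3q_j)$, we obtain

$$
F\le\frac1{10}\Big(\frac{18}5+\frac{441}{400}\Big)<0.471.
$$

*Conclusion.* Suppose a matrix $\hat{\mathbf E}$ of rank $\rho$ is within $1/100$ of $\mathbf E_e$ in every entry. Then $\mathbf J-\hat{\mathbf E}$ has rank at most $\rho+1$. Its entries lie in $[0.49,1.01]$ at intersecting pairs and in $[-0.01,0.481]$ at disjoint pairs.

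By the Weierstrass theorem, some polynomial is within $1/6$ of $-1$ on the first interval and within $1/6$ of $1$ on the second. Its degree $C$ is an absolute constant. Applying it entrywise gives a matrix of rank at most $(\rho+2)^C$ that approximates the disjointness matrix on $\mathbb D$ within $1/6$. By the Fact,

$$
(\rho+2)^C\ge2^{\Omega(e^{m/100})}.
$$

Since $m=\Theta(R)$ and $N=2^{m+1}+2m+2$, the theorem follows. ∎
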